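\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PE}{\mathsf{P}_{\!s}}
\newcommand{\Tr}{\mathrm{Tr}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\title{Approximate coherence and elementary domination:\\
errors do not accumulate along proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose a forecast obeys three elementary laws of probability to within
$\delta$, each law relating at most three sentences of visibly related form.
We prove that a single probability measure then matches it to within
$O((m+N)\delta)$ on every sentence of size $N$ in $m$ atoms. The forecaster is
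not assumed to recognize logical equivalence, the bound does not involve the
length of any proof, and its dependence on $N$ is optimal. So under every proper
scoring rule, appreciable incoherence entails an appreciable domination that a
four-row truth table verifies. If the language contains arithmetic, such a
domination can be found in randomized polynomial time.
\end{abstract}

\section{Introduction}

A forecast attaches numbers to events, and a scoring rule charges it a penalty
once the facts are known. \citet{Predd09} proved that, for every proper rule, a
forecast is incoherent exactly when some rival has a lower penalty in all
logically possible circumstances. To act on this theorem, a forecaster must know
which circumstances are logically possible. When events are described by
sentences, this is a great deal to ask, since deciding coherence is NP-complete
\citep{GKP88}. Two complaints against a forecast should therefore be kept apart.
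\begin{itemize}
\item It is far from every probability measure, perhaps for reasons that would
take exponentially many steps to prove.
\item At most three of its numbers can be changed so as to lower the penalty
appreciably, and a truth table with four rows shows this.
\end{itemize}

\noindent
Only the second complaint seems fair to a reasoner with limited powers. We show
that the first implies the second, and we determine the rate of exchange up to a
constant factor (Theorem~\ref{main} and Corollary~\ref{dom}).
Section~\ref{intuit} describes the problem informally and Section~\ref{frame}
makes it precise. The proof rests on three propositions, stated in
Section~\ref{three}. The last section shows how the three faulty numbers can be
located efficiently (Theorem~\ref{critic}) and poses an open question.

\section{Intuitive account of the problem}\label{intuit}

Suppose you give probability $.9$ to a sentence $A$ and $.9$ to $A\to B$, but
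only $.5$ to $B$. Your penalty is the sum of the squared differences between
these numbers and the truth values. Table~\ref{tab} shows that announcing
$.8,.8,.6$ instead would save at least $.03$ whatever happens. You can check this
without knowing what $A$ and $B$ say, or whether either is provable. We call such
a domination \textbf{elementary}, and $.03$ its \textbf{margin}.

\begin{table}[h]
\centering\small
\begin{tabular}{ccc|cc}
$A$ & $A\to B$ & $B$ & $(.9,.9,.5)$ & $(.8,.8,.6)$\\\hline
T & T & T & $.27$ & $.24$\\
T & F & F & $1.07$ & $1.04$\\
F & T & T & $1.07$ & $.84$\\
F & T & F & $1.07$ & $1.04$
\end{tabular}
\caption{Penalties before and after an elementary revision}\label{tab}
\end{table}

If you avoid \emph{every} elementary domination, then certainty passes without
loss along every proof, and you are fully coherent. The natural retreat is to
tolerate tiny margins. You may then lose a little confidence, say $\delta$, at
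each step of an argument, and a long enough argument seems to leave you free to
doubt its conclusion. For example, a tautology in $m$ atoms can be proved by
examining $2^m$ cases. You might hope to disbelieve it by hiding an error of
about $2^{-m}$ in each case.

Theorem~\ref{main} says that this cannot be done. Your doubt about a tautology
is at most a constant times $\delta$ times the size \emph{of the tautology
itself}, however long its shortest proof may be. Up to that constant, this is
the doubt that careless reading of the sentence can already produce.

The reason is additivity. When an argument splits into the cases $B$ and
$\neg B$, additivity divides your doubt between the cases rather than copying it
into both. If the argument is chosen at random so that the two cases leave
identically distributed tasks, the two shares can be added together again. Then
$m$ successive case distinctions cost $O(m\delta)$ in all. The work lies in
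putting every logical fact into this form.

The demand for logical omniscience was raised as an objection to personal
probability by \citet{Savage67}. \citet{Hacking67}, \citet{Gaifman04} and
\citet{Pettigrew21} respond by restricting the logic that a forecaster must
respect. Computational versions of this response are due to \citet{Garrabrant16}
and \citet{Benavoli19}. That exact local laws nonetheless yield full coherence is
well known; see \citet{Christiano14}. For inexact laws, the usual estimate adds
up the uncertainties along a derivation \citep{Adams75}, and so depends on the
length of a proof. The domination theorem itself has been extended to
discontinuous rules \citep{SSK09}, to non-additive rules
\citep{Pettigrew22,Pruss21} and to infinitely many events \citep{Kelley23},
always with the logical possibilities given.

The closest mathematical antecedent is the theorem of \citet{KR83}, that a nearly
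additive function on an algebra of sets is near an additive one. We use it below.
It does not answer our question, because a function on sets already treats
equivalent sentences alike, and so cannot tell a deep tautology from a trivial
one. We also borrow self-correction from \citet{BLR93} and the long code from
\citet{BGS98}. Such tests have been analyzed against merely locally consistent
(``no-signaling'') strategies by \citet{KRR14} and \citet{CMS18}.
\citet{Chen26} use approximate local laws to axiomatize counting under the
uniform distribution. We know of no earlier bound for arbitrary forecasts that is
independent of proof length.

\section{Framework and Main Result}\label{frame}

\textbf{Sentences} are built from atoms $p_1,\dots,p_m$ ($m\ge1$) and the
constants $\top,\bot$ by means of $\neg,\wedge,\vee,\to$. They are strings, and
equivalent sentences are not identified. The \textbf{size} $|E|$ of a sentence
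$E$ is the number of its distinct subsentences. Fix any finite list of axiom
schemes that is sound and complete with modus ponens as the only rule. An
\textbf{axiom} is an instance of one of them. Constants called absolute may
depend on this list.

\begin{defn}
A \textbf{forecast} is any function $f$ from sentences to $[0,1]$. For a
probability measure $\mu$ on $\{0,1\}^m$, we write $\mu(E)$ for the measure of
the set of assignments that satisfy $E$. The \textbf{incoherence} of $f$ on
$E_1,\dots,E_n$ is $\min_\mu\max_i|f(E_i)-\mu(E_i)|$.
\end{defn}

\begin{defn}\label{laws}
An \textbf{elementary family} is a single axiom $A$, a triple $(A,\,A\to B,\,B)$,
or a triple $(A,\,A\wedge B,\,A\wedge\neg B)$. The corresponding \textbf{laws}
are
\[
f(A)=1,\qquad f(A)+f(A\to B)\le 1+f(B),\qquad f(A)=f(A\wedge B)+f(A\wedge\neg B).
\]
A forecast is \textbf{$\delta$-lawful} if no law fails by more than $\delta$.
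\end{defn}

\noindent
The \textbf{rows} of a triple are the vectors of truth values obtained by giving
values to $A$ and $B$ as if they were atoms. An axiom has the single row $(1)$.
Every real possibility gives rise to one of the rows.

Following \citet{Predd09}, call $s:\{0,1\}\times[0,1]\to[0,\infty]$ a
\textbf{proper scoring rule} if it is continuous and, for each $p\in[0,1]$, the
only minimizer of $x\mapsto p\,s(1,x)+(1-p)s(0,x)$ is $p$. The \textbf{penalty}
of a vector $x$ of probabilities in row $v$ is $\PE(v,x)=\sum_i s(v_i,x_i)$.

\begin{defn}
Let $x$ list the values of $f$ on an elementary family. Then $f$ is
\textbf{dominated with margin $\gamma$} on the family if some $g$ in the convex
hull of its rows satisfies $\PE(v,g)<\infty$ and $\PE(v,g)+\gamma\le\PE(v,x)$ in
every row $v$.
\end{defn}

\begin{thm}\label{main}
There are absolute constants $C,c>0$ such that the following hold for all
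$\delta\in(0,1]$.
\begin{enumerate}
\item If $f$ is $\delta$-lawful, then there is a probability measure $\mu$ with
\[
|f(E)-\mu(E)|\le C\,(m+|E|)\,\delta\qquad\text{for every sentence }E.
\]
In particular, $f(E)\ge1-2C|E|\delta$ for every tautology $E$.
\item There is a $\delta$-lawful $f$ such that, for every odd $N$ with
$3\le N\le1/\delta$, some tautology $E$ of size $N$ has $f(E)\le1-cN\delta$.
\end{enumerate}
\end{thm}

\noindent
In terms of penalties, the theorem reads as follows.

\begin{cor}\label{dom}
Let $f$ have incoherence $\eta>0$ on sentences $E_1,\dots,E_n$ of size at most
$N$. Whatever the other values of $f$ may be, there is one elementary family on
which $f$ is dominated under every proper scoring rule $s$, with a positive
margin that depends only on $s$ and $\eta/(m+N)$. For the quadratic and
logarithmic rules the margin is at least an absolute constant times
$\eta^2/(m+N)^2$. For the quadratic rule this is optimal up to the constant,
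already when $m=1$.
\end{cor}

\section{Three Propositions}\label{three}

The first proposition converts a broken law into a loss of accuracy. It is a
quantitative reading of the projection argument of \citet{Predd09}.

\begin{prop}\label{margin}
For every proper $s$ and $\delta\in(0,1]$ there is $\gamma_s(\delta)>0$ such
that, if the law of an elementary family fails by more than $\delta$, then $f$ is
dominated there with margin $\gamma_s(\delta)$. For the quadratic and logarithmic
rules one can take $\gamma_s(\delta)=\delta^2/18$.
\end{prop}

In the other two propositions $f$ is $\delta$-lawful, with $\delta>0$. The
constants in $O(\cdot)$ are absolute. We write $A\oplus B$ for
$(A\wedge\neg B)\vee(\neg A\wedge B)$, and iterated connectives are grouped from
the left. Boolean functions are added and multiplied pointwise modulo $2$, and
are identified with the sets on which they equal $1$. Random choices from finite
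sets are uniform and independent unless we say otherwise.

\begin{defn}\label{trees}
Let sentences $B_1,\dots,B_M$ be given. For $j\le M$ and
$h:\{0,1\}^j\to\{0,1\}$, define a sentence $T_h$ as follows. If $j=0$, it is
$\bot$ or $\top$ according to the value of $h$. Otherwise
\[
T_h=(B_j\wedge T_{h(\cdot,1)})\vee(\neg B_j\wedge T_{h(\cdot,0)}).
\]
For $g:\{0,1\}^j\to\{0,1\}$ put $F_j(g)=\EX f(T_r\oplus T_{r+g})$, where $r$ is a
random Boolean function on $\{0,1\}^j$.
\end{defn}

\noindent
Each $T_r\oplus T_{r+g}$ is a way of saying that $g(B_1,\dots,B_j)=1$. The second
proposition asserts that the forecaster's average response to these paraphrases
is nearly a probability.

\begin{prop}\label{joint}
For each $j\le M$ there is a probability measure $\mu_j$ on $\{0,1\}^j$,
depending only on $f$ and $B_1,\dots,B_j$, with
$F_j(g)=\mu_j(g)+O((j+1)\delta)$ for all $g$. If $g$ depends only on its first
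$i$ arguments, then $F_j(g)=F_i(g)+O(j\delta)$.
\end{prop}

The third proposition concerns one special kind of tautology. Proving it by
sorting would cost $O(k\log k)$ steps. The point is to remove the logarithm.

\begin{prop}\label{parity}
If every sentence occurs an even number of times in the list $A_1,\dots,A_k$,
then $f(\bot\oplus A_1\oplus\dots\oplus A_k)=O((k+1)\delta)$.
\end{prop}

\section{Proof of Theorem \ref{main}}

We start with two lemmas about a $\delta$-lawful forecast $f$. They are also used
in the next section.

\begin{lem}\label{tt}
Let $\tau_1,\dots,\tau_k$ be fixed schemes and $c_0,\dots,c_k$ fixed reals such
that $\sum_{i\ge1} c_i\tau_i\ge c_0$ in every row of the joint truth table. Then
$\sum_{i\ge1} c_if(\tau_i)\ge c_0-C'\delta$ under every substitution of sentences
for the letters, where $C'$ does not depend on the substitution.
\end{lem}

\begin{proof}
By the second law, $1-f(B)\le(1-f(A))+(1-f(A\to B))+\delta$. Following a fixed
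proof, we find that each instance of a fixed tautology has probability
$1-O(\delta)$. Hence instances of two fixed equivalent schemes have probabilities
within $O(\delta)$ of each other. The third law with $A=B=\bot$ now gives
$f(\bot)=2f(\bot)+O(\delta)$, so $f(\bot)=O(\delta)$.

For each row $b$, let $R_b$ be the conjunction of letters and negated letters
that describes it. Split $\tau_i$ along each letter in turn by the third law.
Each resulting piece is equivalent to some $R_b$ or to $\bot$. Thus
$f(\tau_i)=\sum_b\tau_i(b)f(R_b)+O(\delta)$. The same argument for $\top$ gives
$\sum_bf(R_b)=1+O(\delta)$. Since $f(R_b)\ge0$, the claim follows.
\end{proof}

\noindent
We use Lemma~\ref{tt} freely, but for only finitely many schemes in all.
Accordingly, in the proofs of Theorem~\ref{main}(a) and of the propositions,
\emph{``equivalent'' and ``implies'' refer to a truth table of bounded size, in
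which long sentences figure as single letters.}

\begin{lem}\label{branch}
Let the sentences $R_b$ describe the rows of the truth table of one or two given
sentences. Let $X$ and the $X_b$ be random sentences such that $R_b$ implies the
equivalence of $X$ and $X_b$. If every $X_b$ has the distribution of $X'$, then
$\EX f(X)=\EX f(X')+O(\delta)$.
\end{lem}

\begin{proof}
Up to $O(\delta)$, we have
$\EX f(X)=\sum_b\EX f(R_b\wedge X_b)=\sum_b\EX f(R_b\wedge X')=\EX f(X')$.
\end{proof}

\noindent{\bf Upper bound.}

Let $\mu$ be the measure $\mu_m$ that Proposition~\ref{joint} provides for the
list $p_1,\dots,p_m$. Fix $E$, and let $C_1,\dots,C_N$ be its subsentences other
than atoms. Each $C_k$ is a truth function $\circ_k$ of two inputs $A_k,A_k'$,
its immediate subsentences. (For a negation we repeat the input. For a constant
we use $p_1$ twice as a dummy.) Apply Definition~\ref{trees} to the list
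\[
(B_1,\dots,B_M)=(p_1,\dots,p_m,A_1,A_1',\dots,A_N,A_N'),\qquad M=m+2N.
\]
Divide the positions into \emph{blocks}: the first $m$ singly, the rest in pairs.

A \emph{slot} carries a sentence together with a function of $y\in\{0,1\}^M$.
There is a slot $(B_i,y_i)$ for each $i$, and a slot
$(C_k,\ y_{m+2k-1}\circ_k y_{m+2k})$ for each $k$. Thus each block has at most
three slots. For a set $\Sigma$ of slots, let $g_\Sigma$ be the sum of their
functions. Let $X_\Sigma$ be $\bot$ joined by $\oplus$ to their sentences, taken
in the order of the blocks. We claim that
\begin{equation}\label{link}
f(X_\Sigma)=\mu_M(g_\Sigma)+O(M\delta).
\end{equation}

Let $g^l$ and $X^l$ be the parts of $g_\Sigma$ and $X_\Sigma$ that come from the
first $l$ blocks. Let $r$ be a random function of the positions in these blocks,
and let $\epsilon$ be a random bit, also read as $\bot$ or $\top$. Put
\[
W_l(r,\epsilon)=T_r\oplus T_{r+g^l+\epsilon}\oplus X^l\oplus\epsilon .
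\]
Fix a row $b$ for the sentences of block $l$. In this row the block adds the same
bit $\beta_b$ to $g^{l-1}$ and to $X^{l-1}$. So the row makes $W_l(r,\epsilon)$
equivalent to $W_{l-1}(r(\cdot,b),\epsilon+\beta_b)$, whose distribution does not
depend on $b$. Lemma~\ref{branch} gives $\EX f(W_l)=\EX f(W_{l-1})+O(\delta)$.
Also $W_0$ is a false combination of constants. Hence $\EX f(W_l)=O(M\delta)$ for
the last block. Conditioning on $\epsilon=0$ at most doubles this expectation, so
$f(X_\Sigma)=F_M(g_\Sigma)+O(M\delta)$. Proposition~\ref{joint} yields
\eqref{link}.

Call $y$ \emph{consistent} if any two slots with the same sentence have the same
value at $y$. Call $\Sigma$ \emph{even} if each sentence is carried by an even
number of its slots. The even sets form a vector space over $\mathbb F_2$. For
inconsistent $y$, the linear functional $\Sigma\mapsto g_\Sigma(y)$ is nonzero on
this space, so it equals $1$ on half of it. For random even $\Sigma$,
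Eq.~\eqref{link} and Proposition~\ref{parity} therefore give
\[
\mu_M(y\text{ is inconsistent})\le2\,\EX\mu_M(g_\Sigma)
=2\,\EX f(X_\Sigma)+O(M\delta)=O(M\delta).
\]

If $y$ is consistent, induction on subsentences shows that the value of each slot
is the truth value of its sentence under the assignment $(y_1,\dots,y_m)$. Apply
\eqref{link} to a single slot carrying $E$. Regarding $E$ as a function of the
first $m$ coordinates, we get $f(E)=\mu_M(E)+O(M\delta)$. The two assertions of
Proposition~\ref{joint} give $\mu_M(E)=\mu(E)+O(M\delta)$. This is the required
bound. For the statement about tautologies, discard the atoms that do not occur
in $E$ (keeping at least one), so that $m\le|E|$.

\bigskip
\noindent{\bf Lower bound.}

Let $c_0$ bound the number of connectives displayed in an axiom scheme or in a
triple of Definition~\ref{laws}, and put $K=\lceil3c_0/\delta\rceil$. Give atoms
and constants height $0$, and give a compound sentence height one more than its
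highest part. Choose $\rho$ at random from $\{1,\dots,K\}$. Make all atoms true
and evaluate sentences from the bottom up, but reverse the result at every
sentence of height $\rho$. Let $f(A)$ be the probability that $A$ comes out true.

The values on an elementary family form one of its rows unless $\rho$ is one of
at most $c_0$ heights. So on each family $f$ is within $c_0/K$, in every
coordinate, of a mixture of rows. Hence $f$ is $\delta$-lawful. For odd $N\le K$,
let $E$ be $\top$ preceded by $N-1$ negations. This tautology has size $N$, and
it comes out false exactly when $\rho\le N-1$. Thus $f(E)=1-(N-1)/K$.
\hfill\qed

\begin{proof}[Proof of Corollary \ref{dom}]
We may take $C\ge1$. By Theorem~\ref{main}(a), some law fails by more than
$\eta/(2C(m+N))$, and Proposition~\ref{margin} applies. For optimality take the
forecast just constructed, whose incoherence on $E$ is $\eta=(N-1)/K$. Let $x$ be
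its values on an elementary family and $y$ the nearby mixture of rows. Averaged
according to this mixture, the quadratic gain of any revision $g$ is
$\|x-y\|^2-\|g-y\|^2\le3c_0^2/K^2=O(\eta^2/N^2)$.
\end{proof}

\section{Proofs of Propositions \ref{margin}--\ref{parity}}

\begin{proof}[Proof of Proposition \ref{margin}]
We use the following from \citet[Proposition 2 and the proof of Theorem
1]{Predd09}. The function $\varphi(x)=-xs(1,x)-(1-x)s(0,x)$ is continuous and
strictly convex on $[0,1]$, and differentiable on $(0,1)$. Put
$d(y,x)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)$. For every $x$ in the open cube,
some $g$ in the convex hull of the rows satisfies
$\PE(v,g)\le\PE(v,x)-\sum_id(g_i,x_i)$ in all rows $v$.

Let $\kappa$ be the infimum of $d(y,x)$ over $|y-x|\ge\delta/3$. Since
$d(y,x)\ge\varphi(x)+\varphi(y)-2\varphi(\frac{x+y}2)$, compactness gives
$\kappa>0$. Move the values of $f$ slightly, to a point $x$ of the open cube at
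which the law still fails by more than $\delta$ and no finite penalty has risen
by more than $\kappa/2$. The corresponding $g$ obeys the law, so it differs from
$x$ by at least $\delta/3$ in some coordinate. Hence $\gamma_s(\delta)=\kappa/2$
works. For the two named rules, $d(y,x)\ge(y-x)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{joint}]
If $g$ does not depend on its last argument, then Lemma~\ref{branch}, applied to
$B_j$, gives $F_j(g)=F_{j-1}(g)+O(\delta)$. This proves the second assertion. In
particular $F_j(1)=1+O((j+1)\delta)$.

For random functions $u,w,z$ on $\{0,1\}^j$, consider the sentences
\[
\mathrm{Sum}(u,w)=T_u\oplus T_w\oplus T_{u+w},\qquad
\mathrm{Prod}(u,w,z)=(T_u\wedge T_w)\oplus T_z\oplus T_{z+uw}.
\]
Either value of $B_j$ makes each of them equivalent to the corresponding sentence
for the restrictions of $u,w,z$, and these restrictions are again uniform and
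independent. For $j=0$ both are false combinations of constants. By
Lemma~\ref{branch}, both have expected probability $O((j+1)\delta)$.

Now let $gg'=0$. Choose $r,r',z_0$ at random, and put
\[
G=T_r\oplus T_{r+g},\qquad G'=T_{r'}\oplus T_{r'+g'},\qquad
G''=T_{r+r'}\oplus T_{r+r'+g+g'}.
\]
If $\mathrm{Sum}(r,r')$ and $\mathrm{Sum}(r+g,r'+g')$ are false, then $G''$ agrees
with $G\oplus G'$. Next list the four pairs $(u_i,w_i)$ in
$\{r,r+g\}\times\{r',r'+g'\}$, and put $z_i=z_{i-1}+u_iw_i$. Then
$z_4=z_0+gg'=z_0$. The sentence $G\wedge G'$ is equivalent to the $\oplus$ of the
four sentences $T_{u_i}\wedge T_{w_i}$. If every $\mathrm{Prod}(u_i,w_i,z_{i-1})$
is false, this telescopes to $T_{z_0}\oplus T_{z_4}$, which is false.

So the truth values satisfy $G''=G+G'$ as real numbers unless one of six
sentences is true. The arguments of each of these six, taken alone, are uniform
and independent. By Lemma~\ref{tt},
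\[
F_j(g+g')=F_j(g)+F_j(g')+O((j+1)\delta).
\]

\citet[Theorem 4.1]{KR83} prove the following. If a real function $F$ on an
algebra of sets has $F(\emptyset)=0$ and $|F(A\cup B)-F(A)-F(B)|\le\varepsilon$
for disjoint $A,B$, then $F$ is everywhere within $45\varepsilon$ of an additive
set function. Apply this to $F_j$, after resetting $F_j(0)=O(\delta)$ to zero. We
obtain a signed measure within $O((j+1)\delta)$ of $F_j$. Its negative part has
mass $O((j+1)\delta)$ because $F_j\ge0$, and its total mass is
$1+O((j+1)\delta)$. It is therefore within $O((j+1)\delta)$ of a probability
measure.
\end{proof}

Proposition~\ref{parity} needs two more lemmas. A \emph{table} on a finite vector
space $W$ over $\mathbb F_2$ assigns a sentence $H_a$ to each $a\in W$. Its
\emph{tests} are the sentences $t(a,b)=H_a\oplus H_b\oplus H_{a+b}$, and its
\emph{defect} is $e(H)=\EX f(t(a,b))$. The \emph{distance} between two tables is
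$D(H,H')=\EX f(H_a\oplus H'_a)$. It obeys the triangle inequality up to
$O(\delta)$. Write $\partial(r,a)=H_r\oplus H_{r+a}$. Cancelling repeated terms
shows that
\begin{multline}\label{four}
\partial(r,a)\oplus\partial(r',b)\oplus\partial(r'',a+b)
\quad\text{is equivalent to}\\
t(r,r')\oplus t(r+a,r'+b)\oplus t(r+r',r'')\oplus t(r+r'+a+b,\,r''+a+b).
\end{multline}
For fixed $a,b$ and random $r,r',r''$, each of these four tests has uniform
arguments.

\begin{lem}\label{correct}
There is an absolute constant $K$ such that for every table $H^0$ there is a table
$H$ with $e(H)\le K\delta$ and $D(H^0,H)\le K(e(H^0)+\delta)$.
\end{lem}

\begin{proof}
We first construct, for any table $H$, a random table $H'$ with
\begin{equation}\label{improve}
\EX e(H')\le\tfrac12e(H)+O(\delta),\qquad \EX D(H,H')\le\Lambda e(H)+O(\delta),
\end{equation}
where $\Lambda$ is absolute. Let $t$ be a random test of $H$, and put
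$\theta=1/(32\cdot11^6)$. Choose a sentence $Y$ at which
$\EX f(t\wedge Y)-\theta f(Y)$ is within $\delta$ of its supremum. Comparing $Y$
with $\bot$, and then with $Y\vee Z$, gives
\begin{equation}\label{hahn}
f(Y)\le e(H)/\theta+O(\delta),\qquad
\EX f(t\wedge Z\wedge\neg Y)\le\theta f(Z)+O(\delta)\quad\text{for every }Z.
\end{equation}

Choose $r_1,\dots,r_{11}\in W$ at random. Let $H'_a$ be the conjunction of
$\neg Y$ with the majority of $\partial(r_1,a),\dots,\partial(r_{11},a)$. Then
$H_a\oplus H'_a$ implies that $Y$ or some $t(r_i,a)$ is true. This gives the second
half of \eqref{improve}, with $\Lambda=1/\theta+11$.

For the first half, fix $a,b$ and put
$Z_{ijk}=\partial(r_i,a)\oplus\partial(r_j,b)\oplus\partial(r_k,a+b)$. Suppose the
test of $H'$ at $(a,b)$ is true. Then $Y$ is false. Each of the three majorities
has at least six members, so there are six distinct indices for which $Z_{ijk}$
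and $Z_{i'j'k'}$ are both true. For given indices these two random sentences are
independent. Condition on the second, and use \eqref{four} and \eqref{hahn}:
\[
\EX f(Z_{ijk}\wedge Z_{i'j'k'}\wedge\neg Y)
\le4\theta\,\EX f(Z_{i'j'k'})+O(\delta)\le16\theta\,e(H)+O(\delta).
\]
Summing over at most $11^6$ choices of indices proves \eqref{improve}.

Now choose $H$ so that $D(H^0,H)+4\Lambda e(H)$ is within $\delta$ of its infimum.
By \eqref{improve}, passing to $H'$ lowers this quantity on average by at least
$\Lambda e(H)-O(\delta)$. Hence $e(H)=O(\delta)$. Comparing $H$ with $H^0$ gives
the bound on the distance.
\end{proof}

\begin{lem}\label{capture}
Let $Z_1,\dots,Z_n$ be sentences, and put $S=\sum_if(Z_i)$. There is a sentence
$U$ with
\[
f(U)\le S+O(n\delta)\qquad\text{and}\qquad
\sum_if(Z_i\wedge U)\ge S/4-O(n\delta).
\]
\end{lem}

\begin{proof}
Consider all sentences $U_l=\bot\vee Z_{i_1}\vee\dots\vee Z_{i_l}$ with distinct
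indices. Let $\Gamma$ be the largest value of $\sum_if(Z_i\wedge U_l)$ among them.
For any fixed $Z$, induction on $l$ gives
$f(U_l\wedge Z)\le\sum_if(Z_i\wedge Z)+O(n\delta)$. Taking $Z=\top$ and $Z=U_l$
shows that $f(U_l)\le\min(S,\Gamma)+O(n\delta)$.

It remains to bound $\Gamma$ from below. Order the indices at random, and put
$h=\lceil n/2\rceil$. For $l\le h$,
\[
f(Z_{i_l})=f(U_l)-f(U_{l-1})+f(Z_{i_l}\wedge U_{l-1})+O(\delta).
\]
Given the earlier indices, $i_l$ is uniform among at least $h$ values, so
$\EX f(Z_{i_l}\wedge U_{l-1})\le\Gamma/h$. Summing over $l\le h$ and taking
expectations gives $S/2\le2\Gamma+O(n\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{parity}]
The case $k=0$ is clear. Otherwise pad the list with copies of $\bot$ to length
$2^J<2k$. Let $W=\mathbb F_2^{2^J}$, with basis $u_1,u_2,\dots$. For a dyadic
interval $v$ of positions, let $W_v$ be spanned by the $u_i$ with $i\in v$. We
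shall construct a table on $W$ in which adding $u_i$ has the effect of adding
$A_i$.

\medskip\noindent\emph{Step 1: tables for the intervals.}
We build tables $H^v$ on $W_v$ of defect at most $K\delta$, enlarging $K$ if
necessary to cover the first stage. For $v=\{i\}$, put $H^v_0=\bot$ and
$H^v_{u_i}=A_i$. If $v$ has halves $w,w'$, then the table
$a+a'\mapsto H^w_a\oplus H^{w'}_{a'}$ has defect at most $2K\delta+O(\delta)$. Let
$H^v$ be the table that Lemma~\ref{correct} provides for it. For random $b\in W_v$
and $a\in W_w$,
\begin{equation}\label{child}
\EX f(H^v_b\oplus H^v_{b+a}\oplus H^w_a)=O(\delta),
\end{equation}
since replacing $H^v$ by the uncorrected table at the uniform points $b$ and $b+a$
leaves a test of $H^w$. The same holds for $w'$. The constant does not depend on
$v$.

Let $H$ be the table on all of $W$. Put
$\Delta_v(r,a)=H_r\oplus H_{r+a}\oplus H^v_a$, and let $\Delta_v$ denote this
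sentence for random $r\in W$ and $a\in W_v$. For $0\le j\le J$ and a sentence $Y$,
put
\[
e_j(Y)=\sum_v\EX f(\Delta_v\wedge\neg Y),
\]
where $v$ runs over the $2^j$ dyadic intervals of length $2^{J-j}$. If $w$ is a
half of $v$, then $\Delta_w(r,a)$ is equivalent to the $\oplus$ of
$\Delta_v(r,b)$, $\Delta_v(r+b,b+a)$ and the sentence in \eqref{child}. Hence
\begin{equation}\label{down}
e_{j+1}(Y)\le4e_j(Y)+O(2^j\delta).
\end{equation}

\medskip\noindent\emph{Step 2: collecting the errors in one sentence.}
Choose $Y_j$ so that $f(Y_j)+16e_j(Y_j)$ is within $\delta$ of its infimum. We
claim that
\begin{equation}\label{absorb}
e_j(Y_j)=O(2^j\delta),
\end{equation}
with a constant independent of $j$. Write $Y=Y_j$, $e=e_j(Y)$ and $n=2^j$. Draw a
random pair $(r_v,a_v)$ for each of the $n$ intervals. Apply Lemma~\ref{capture}
to the sentences $Z_v=\Delta_v(r_v,a_v)\wedge\neg Y$. The resulting random sentence
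$U$ satisfies
\[
\EX f(U)\le e+O(n\delta),\qquad\sum_v\EX f(Z_v\wedge U)\ge e/4-O(n\delta).
\]
Draw fresh $r',r''\in W$ and $b\in W_v$. By \eqref{four}, $\Delta_v(r_v,a_v)$
implies the disjunction of $\Delta_v(r',b)$, $\Delta_v(r'',a_v+b)$, four tests of
$H$, and one test of $H^v$. Each test has expected probability at most $K\delta$.
Each of the other two sentences has the distribution of $\Delta_v$ even when all
the original pairs, and so $U$, are held fixed. With $\Delta_v$ independent of
$U$, it follows that
\[
\EX f(Z_v\wedge U)\le2\,\EX f(\Delta_v\wedge\neg Y\wedge U)+O(\delta).
\]
So replacing $Y$ by $Y\vee U$ lowers $e_j$ on average by at least
$e/8-O(n\delta)$, and raises $f(Y)$ on average by at most $e+O(n\delta)$. It
therefore lowers $f(Y)+16e_j(Y)$ on average by at least $e-O(n\delta)$. The choice
of $Y$ gives \eqref{absorb}.

Comparing $Y_0$ with $\bot$ gives $f(Y_0)=O(\delta)$, because at $j=0$ the
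sentence $\Delta_v$ is equivalent to a test of $H$. Comparing $Y_{j+1}$ with $Y_j$,
and using \eqref{down} and \eqref{absorb}, gives
\[
f(Y_{j+1})\le f(Y_j)+16e_{j+1}(Y_j)+\delta\le f(Y_j)+O(2^j\delta).
\]
So $Y=Y_J$ has $f(Y)=O(k\delta)$. For $v=\{i\}$ the random vector $a$ equals $u_i$
with probability $1/2$. Hence \eqref{absorb} at $j=J$ yields
\[
\sum_i\varepsilon_i=O(k\delta),\qquad\text{where }
\varepsilon_i=\EX f\big((H_r\oplus H_{r+u_i}\oplus A_i)\wedge\neg Y\big).
\]

\medskip\noindent\emph{Step 3: a closed walk.}
For $i\le k$, consider the positions up to $k$ that carry the sentence $A_i$, and
let $i^*$ be the first of them at which $\varepsilon$ is least. Choose $r_0\in W$
at random and put $r_i=r_{i-1}+u_{i^*}$. Each $r_i$ is uniform, and $r_k=r_0$
because every sentence occurs an even number of times. Let
$X_i=\bot\oplus A_1\oplus\dots\oplus A_i$ and
\[
\alpha_i=\EX f\big((X_i\oplus H_{r_0}\oplus H_{r_i})\wedge\neg Y\big).
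\]
Then $\alpha_0=O(\delta)$ and $\alpha_i\le\alpha_{i-1}+\varepsilon_{i^*}+O(\delta)$.
Since $\varepsilon_{i^*}\le\varepsilon_i$, we get $\alpha_k=O(k\delta)$. Finally,
$r_k=r_0$ gives $f(X_k)\le\alpha_k+f(Y)+O(\delta)=O(k\delta)$.
\end{proof}

\section{Generalizations}

\subsection{Premises, and the role of additivity}

Suppose that $A_1,\dots,A_k$ logically entail $E$. Apply Theorem~\ref{main} to the
tautology $A_1\to(\cdots\to(A_k\to E))$ and use the second law $k$ times. For
$\delta$-lawful $f$ this gives
\[
1-f(E)\le\sum_i\big(1-f(A_i)\big)+O\Big(|E|+\sum_i|A_i|\Big)\delta .
\]
So the inequality studied by \citet{Adams75} holds for imperfect reasoners, with
a correction that depends only on the statement of the entailment.

Additivity cannot be spared. Let $\ell(E)$ be the least number of lines in a
tree-like proof of $E$, or $\infty$ if there is none. The forecast
$f(E)=\max(0,1-\delta\ell(E))$ obeys the first two laws to within $\delta$. A bound
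like that of Theorem~\ref{main} for these two laws alone, even a polynomial one,
would give every tautology a proof with polynomially many lines. That would imply
$\mathrm{NP}=\mathrm{coNP}$ \citep{CR79}.

\subsection{Finding the domination efficiently}

The auxiliary sentences in the proof of Theorem~\ref{main} are exponentially long
or longer. We now show that short ones suffice, at the price of a polynomial in
place of a linear bound, if the forecaster also has opinions about arithmetic.

Enlarge the language to a first-order language containing arithmetic and the
atoms. Take the axioms of logic and of Peano arithmetic (PA), in a standard
Hilbert calculus whose lines are sentences and whose only rule is modus ponens.
Numerals are binary. Definition~\ref{laws}, Proposition~\ref{margin} and
Lemma~\ref{tt} carry over unchanged. A \textbf{critic} is a randomized algorithm
that may ask for values of $f$.

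\begin{thm}\label{critic}
There are a critic and a constant $c$ with the following property. Given
propositional sentences $E_1,\dots,E_n$ of total length $N$ and a number
$\eta\in\{\frac12,\frac13,\dots\}$, the critic runs in time $(N/\eta)^c$. If $f$
has incoherence greater than $\eta$ on these sentences, then with probability at
least $1/2$ it outputs an elementary family whose law fails by more than
$(\eta/N)^c$.
\end{thm}

The method is the interactive proof of \citet{LFKN92} and \citet{Shamir92}, in the
form given by \citet{Shen92}, with the forecaster in the role of the prover. What
needs attention is that a forecaster may hedge instead of answering, and may be
convicted only of breaking an elementary law. \citet{Paradise26} verify the
consistency of a predictive model with the help of a separate prover. Here there
is none.

\subsubsection{Checking proofs and counts}

The critic examines polynomially many laws, and stops if one fails by more than
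$\delta$. The inverse polynomial $\delta$ is chosen last, so that every error of
the form $\delta$ times a polynomial is as small as needed. We treat values of $f$
as exact. It suffices to read logarithmically many digits, since the argument can
be applied to the truncated forecast with $\eta/2$ in place of $\eta$.

The proof of Lemma~\ref{tt} uses boundedly many laws, which the critic can write
down. Given a proof $A_1,\dots,A_\ell$, put $C_0=\top$ and $C_i=C_{i-1}\wedge A_i$,
as in the usual conversion to tree form \citep{Krajicek95}. Induction on $i$ gives
$f(C_i\to A_h)\ge1-O(i\delta)$ for $h\le i$. Hence
$f(C_i)\ge f(C_{i-1})-O(i\delta)$, whether $A_i$ is an axiom or follows by modus
ponens. So $f(A_\ell)\ge1-O(\ell^2\delta)$. Call a family of sentences \emph{easy}
if their proofs can be written in polynomial time. To \emph{check} an easy sentence
is to examine the laws used in this estimate.

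We rely on standard facts about formalization \citep{Cook75,Pudlak98}. Numerical
instances of a fixed theorem of PA are easy. So are true statements of the values
of a fixed polynomial-time function. Let $\Tr(Q)$ be the arithmetical sentence
saying that the closed quantified Boolean formula $Q$ is true. For a propositional
sentence $\tau$ with universal closure $\forall\tau$, the sentence
$\Tr(\forall\tau)\to\tau$ is easy. (One proves, atom by atom, that some number codes
the truth values of the atoms. One then evaluates $\tau$ at this number,
subsentence by subsentence.)

\begin{lem}\label{count}
Let $A_1,\dots,A_k$, $Z$ and $S_{i,l}$ ($0\le i,l\le k$) be sentences, and let
$0\le L\le k$. Suppose that, for $1\le i,l\le k$, $f$ gives probability at least
$1-\varepsilon$ to
\begin{equation}\label{cc}
\neg S_{0,l},\qquad
S_{i,l}\leftrightarrow\big((S_{i-1,l-1}\wedge A_i)\vee(S_{i-1,l}\wedge\neg A_i)\big),
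\qquad Z\to S_{k,l}\ \ (l\le L).
\end{equation}
If $O(k^2)$ explicit laws hold to within $\delta$, then
$\sum_if(A_i)\ge Lf(Z)-O(k^2(\varepsilon+\delta))$.
\end{lem}

\begin{proof}
By Lemma~\ref{tt},
\[
f(S_{i,l})-f(S_{i-1,l})
=f(S_{i-1,l-1}\wedge A_i)-f(S_{i-1,l}\wedge A_i)+O(\varepsilon+\delta).
\]
Summed over $l$, the right side is at most $f(A_i)+O(k(\varepsilon+\delta))$. Now
sum over $i$, and use the first and third conditions in \eqref{cc}.
\end{proof}

\subsubsection{The audit}

\begin{prop}\label{audit}
Given $Q$ of length at most $n$ ($n\ge2$) and $\theta\in\{\frac12,\frac13,\dots\}$,
a critic can do the following in time polynomial in $n/\theta$. If $f(\Tr(Q))$
differs from the truth value of $Q$ by more than $2\theta$, then with probability
at least $1/2$ it finds a law that fails by more than
$\delta=(\theta/n)^{O(1)}$.
\end{prop}

\begin{proof}
We may assume $\theta\le1/(2n+4)$ and that $Q$ is prenex. Let $P_0$ be the usual
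arithmetization of its matrix. Treat the quantifiers from the inside out. For
each, first apply $P\mapsto(1-x_i)P|_{x_i=0}+x_iP|_{x_i=1}$ for every variable in
turn. Then, if the quantifier binds $x_i$, pass to $P|_{x_i=0}P|_{x_i=1}$ for
$\forall$, or to $1-(1-P|_{x_i=0})(1-P|_{x_i=1})$ for $\exists$. This gives
polynomials $P_0,\dots,P_R$, with $R\le n(n+1)$, of degree at most $n$ in each
variable. The truth value of $Q$ is $P_R(0)$.

Work modulo a prime $q$ between $2n(R+1)$ and $4n(R+1)$. Let $[j,x,a]$ be the
sentence ``$P_j(x)\equiv a$'', with $P_j$ defined in PA by the recursion above. At
stage $j$, let $x^t$ be $x$ with the variable treated at that stage set to $t$. For
a polynomial $u$ of degree at most $n$, let $a_u$ be the value that $P_j(x)$ would
have if $P_{j-1}(x^t)$ were $u(t)$ for $t=0,1$. The following sentences are easy,
since each comes from a fixed theorem by polynomial-time calculation.
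\begin{enumerate}
\item $[0,x,P_0(x)]$, \ $[R,0,1]\to\Tr(Q)$, \ and $[R,0,0]\to\neg\Tr(Q)$.
\item $\neg([j,x,a]\wedge[j,x,a'])$ for $a\not\equiv a'$.
\item The iterated implication from the sentences $[j-1,x^i,u(i)]$, $0\le i\le n$,
to $[j-1,x^t,u(t)]$.
\item The sentences \eqref{cc} with $k=q$, $A_{t+1}=\neg[j-1,x^t,u(t)]$,
$Z=\neg[j,x,a_u]$ and $L=q-n$. Here $S_{i,l}$ says that
$P_{j-1}(x^t)\not\equiv u(t)$ for at least $l$ numbers $t<i$.
\end{enumerate}
Both (c) and the last part of (d) rest on the fact that a nonzero polynomial of
degree at most $n$ has at most $n$ roots.

Put $\theta_j=\theta(j+1)/(R+1)$. Say that $f$ \emph{affirms} $[j,x,a]$ if it gives
this sentence probability at least $1-\theta_j$. Call the position $(j,x)$
\emph{sound} if $f$ affirms $[j,x,P_j(x)]$. The critic checks the two implications
in (a) and starts at $(R,0)$. If these checks pass, the hypothesis makes this
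position unsound.

At $(j,x)$ with $j\ge1$, the critic asks about all $q^2$ sentences $[j-1,x^t,a]$
and checks (b) for them. If the checks pass, at most one value $a_t$ is affirmed
for each $t$. If none is affirmed for some $t$, the critic moves to $(j-1,x^t)$,
which is unsound.

Otherwise it lets $u$ interpolate $a_0,\dots,a_n$. It checks (c) and (d), and
examines the laws needed for the following inferences. By (c), each
$[j-1,x^t,u(t)]$ has probability at least $1-(n+1)\theta$, up to a negligible
error. As $(n+2)\theta\le1/2$, (b) forces $a_t=u(t)$ for all $t$. By (d) and
Lemma~\ref{count}, again up to a negligible error,
\[
(q-n)\big(1-f([j,x,a_u])\big)\le q\,\theta_{j-1}.
\]
Since $(q-n)\theta_j-q\theta_{j-1}=q\theta/(R+1)-n\theta_j\ge n\theta$, the
forecast affirms $[j,x,a_u]$. If $(j,x)$ is unsound, then $u$ is therefore not the
polynomial $t\mapsto P_{j-1}(x^t)$, and $(j-1,x^t)$ is unsound for all but at most
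$n$ values of $t$. The critic moves to $(j-1,x^t)$ for random $t$.

With probability at least $1-Rn/q\ge1/2$, the critic finds a broken law on the way
or reaches an unsound position $(0,x)$. There the check of $[0,x,P_0(x)]$ must
fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critic}]
By separation, there is $z\in\mathbb R^n$ with $\sum_i|z_i|=1$ such that
$\sum_iz_i(E_i-f(E_i))>\eta$ under every assignment. Put $K=(n+1)/\eta$, and round
each $Kz_i$ toward zero to an integer $k_i$. Then $\sum_i|k_i|\le K$, and
$\sum_ik_i(E_i-f(E_i))\ge1$ under every assignment. Form a list $A_1,\dots,A_k$
with $k_i$ copies of $E_i$ if $k_i>0$, and $|k_i|$ copies of $\neg E_i$ if $k_i<0$.
Let $L$ be the least number of its members that any assignment makes true. Then
\begin{equation}\label{book}
\sum_{k_i>0}k_if(E_i)+\sum_{k_i<0}|k_i|\big(1-f(E_i)\big)\le L-1.
\end{equation}

The lexicographically first such integer vector, and its $L$, can be found in
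polynomial space. So each of their bits is the truth value of a formula $Q$ that
can be written in polynomial time \citep{SM73}. The critic guesses each bit by
rounding $f(\Tr(Q))$, and audits it by Proposition~\ref{audit} with $\theta=1/5$.
If a guess is wrong, it succeeds with probability at least $1/2$. Suppose, then,
that all are right.

Let $S_{i,l}$ be propositional sentences, constructible in polynomial time, saying
that at least $l$ of $A_1,\dots,A_i$ are true \citep{Buss87}. With $Z=\top$, every
sentence $\tau$ in \eqref{cc} is a tautology. The critic audits each $\forall\tau$,
with $\theta$ a small constant times $K^{-2}$, and checks
$\Tr(\forall\tau)\to\tau$. If some $f(\Tr(\forall\tau))$ is below $1-2\theta$, it
succeeds with probability at least $1/2$. If not, and the checks pass, then every
$f(\tau)\ge1-3\theta$. The critic finally examines the laws of Lemma~\ref{count},
and those that give $f(\neg E_i)=1-f(E_i)+O(\delta)$. If they all held to within
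$\delta$, the left side of \eqref{book} would exceed $L-1/2$. So one of them fails.
\end{proof}

Proposition~\ref{audit} also bears on Savage's objection. A forecaster who does
not know whether $Q$ is true, and says $1/2$, can be shown an elementary domination
with inverse polynomial quadratic margin by a critic who does not know either.
Unless $\mathrm P=\mathrm{PSPACE}$, every forecast computable in polynomial time
fails the audit for infinitely many $Q$, since otherwise rounding $f(\Tr(Q))$ would
decide $Q$.

\subsection{Open question}

Theorem~\ref{main} uses only propositional logic but needs long sentences, while
Theorem~\ref{critic} uses short sentences but needs arithmetic. Suppose the laws
hold to within $\delta$ only for propositional sentences of size polynomial in $N$.
Must every tautology of size $N$ then have probability at least
$1-N^{O(1)}\delta$? Our proof does not decide this, because the sentence $T_r$ has
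exponential size for most $r$.

\end{document}
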